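# Elliptic control problems with gradient constraints – error estimates uniform in the regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider control of the Poisson equation on a smooth, bounded, convex domain in two or three dimensions, with a constant pointwise bound on the gradient of the state. The state is approximated by linear finite elements on quasi-uniform meshes, and the control is variational discrete or piecewise constant. We show that every admissible state lies within $Ch|\log h|^2$ of an admissible discrete state whose control has no larger $L^r$-norm, and conversely. The constant is independent of that norm and of $r\in[2,\infty]$. For the control cost $\frac\alpha r\int|u|^r$ this yields the orders $h|\log h|^2$ for the optimal value and $h^{1/2}|\log h|$ for the state in $L^2$, uniformly in $\alpha\ge0$ and $2\le r<\infty$. These powers of $h$ are best possible for estimates that are uniform in $\alpha$ and in bounded desired states.

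**Mathematics Subject Classification:** 49J20, 49M25, 65N15, 65N30

**Keywords:** Elliptic optimal control, gradient constraints, vanishing regularization, error estimates

## 1 Introduction

Gradient bounds serve to limit thermal stresses in cooling processes. Their numerical analysis often starts from a cost term $\frac\alpha r\int|u|^r$ with $r>d$, which makes the gradient of the state continuous. If this is its only purpose, one would like to take $\alpha$ very small. The controls may then become large, and the limit state is in general only Lipschitz continuous. We therefore ask whether a discretization can do what the continuous system does with the same control effort, however large that effort is.

Günther and Hinze [8] prove the orders $h^{\frac12(1-\frac dr)}$ for the state and $h^{\frac1r(1-\frac dr)}$ for the control, both for variational discretization and for piecewise constant controls. Ortner and Wollner [10] derive rates by comparing admissible controls without using multipliers, and we adopt this strategy. Mixed elements are treated in [5], and a survey with a further bound is given in [6]. These results concern a fixed regularization. In [8] the constraint violation is bounded by $Ch^{1-d/r}\|u\|_{L^r}$, which is of no use for large controls. For gradient constrained variational problems without a control we refer to [1, 2].

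Our main result is Theorem 2.7. For the Laplacian on a smooth convex domain and quasi-uniform meshes, it shows that the continuous and the discrete sets of admissible states with control norm at most $m$ have distance $O(h|\log h|^2)$, uniformly in $m$ and $r$. From this we obtain in Theorem 2.8
$$|j-j_h|+\|y-y_h\|^2\le Ch|\log h|^2\qquad\text{for all }\alpha\ge0,\ 2\le r<\infty,$$
where $j,j_h$ are the optimal values and $y,y_h$ the optimal states. Thus no coupling between $h$ and $\alpha$ is needed. In this setting the exponents of [8] are also improved for each fixed $\alpha$.

The main tool is the flow $z_t=\operatorname{arsinh}(\Delta z)$. It increases no $L^r$-norm of the control and moves the state by only $O(t|\log t|)$. At the same time it creates a margin in the gradient constraint proportional to $t|D^2z|$, up to $O(t)$, which is what the finite element error requires. The use of nonlinear functions of the Laplacian that preserve a gradient bound goes back to Brezis and Stampacchia [3]. We obtain the margin by Bernstein's method.

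Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be bounded and convex with smooth boundary and outer normal $\nu$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$-norm, $\|\cdot\|=\|\cdot\|_2$, and $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$. Let $\mathcal G$ be the solution operator of $-\Delta$ with homogeneous Dirichlet conditions. It satisfies
$$\|\mathcal Gf\|_{W^{2,p}}\le Cp\|f\|_p\quad(2\le p<\infty),\qquad \|\mathcal Gf\|_r\le C\|f\|_r\quad(2\le r\le\infty).\tag{1.1}$$
After scaling the gradient bound to one, we set $K:=\{y\in H^1_0(\Omega):|\nabla y|\le1\text{ a.e.}\}$. For $y_0\in L^2(\Omega)$ we consider
$$\min_{u\in L^r(\Omega)}J(u)=\frac12\|y-y_0\|^2+\frac\alpha r\|u\|_r^r\quad\text{subject to }y=\mathcal Gu\in K.\tag{1.2}$$
For $\alpha>0$ there is a unique solution. For $\alpha=0$ we understand (1.2) as the $L^2$-projection of $y_0$ onto $K$.

We use the following known bounds, where $\Gamma_\sigma(x):=\sigma^{-d/2}e^{-|x|^2/\sigma}$.

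**Theorem 1.1.** *For $0<\sigma\le1$ the heat kernels $p(\sigma,x,x')$ of $\Omega$ satisfy*

1. *$|p|+\sigma^{1/2}|\nabla_xp|+\sigma|\partial_\sigma p|\le C\Gamma_{C\sigma}(x-x')$ for the Dirichlet condition [9, Ch. IV, §16];*
2. *$0\le p\le C\Gamma_{C\sigma}(x-x')$ for the condition $\partial_\nu v=C_0v$ with fixed $C_0\in\mathbb R$ [7, Ch. VI];*
3. *$p\ge c\Gamma_{c\sigma}(x-x')$ for the Neumann condition [4].*

The Dirichlet heat semigroup $P_\sigma$ is contractive on every $L^r$, symmetric and exponentially decaying. Hence, for all $\sigma>0$,
$$\|P_\sigma\operatorname{div}F\|_\infty\le\frac{C}{\sqrt\sigma}\|F\|_\infty,\qquad\|\nabla P_\sigma f\|_\infty\le\frac C{\sqrt\sigma}\|f\|_\infty,\qquad\|\Delta P_\sigma f\|_r\le\frac C\sigma\|f\|_r.\tag{1.3}$$

## 2 Finite element discretization

Let $\mathcal T_h$ be a quasi-uniform simplicial triangulation of a polyhedral domain $\Omega_h\subset\Omega$ whose boundary vertices lie on $\partial\Omega$. We assume that all points of $\Omega\setminus\Omega_h$ are within $Ch^2$ of $\partial\Omega$. Let $X_{h0}$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega_h$, and $U_h$ the space of piecewise constants. Both are extended by zero to $\Omega$. We denote by $I_h$ the nodal interpolation, by $Q_h$ the $L^2$-projection onto $U_h$ and by $R_h$ the Ritz projection, and put $\mathcal G_h:=R_h\mathcal G$.

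Throughout, $\ell:=|\log h|$ and $h\le h_0$. Unless stated otherwise, $h_0$ and the constants $c,C>0$ depend only on $\Omega$ and the mesh constants.

By Schatz and Wahlbin [11],
$$\|w-R_hw\|_\infty\le C\ell\|w-I_hw\|_\infty\qquad\text{for }w\in H_0^1(\Omega)\cap C^0(\bar\Omega).\tag{2.1}$$
It follows that
$$\|(\mathcal G-\mathcal G_h)f\|_r\le Ch^2\ell^2\|f\|_r,\qquad2\le r\le\infty.\tag{2.2}$$
Indeed, $r=\infty$ follows from (2.1) and (1.1) with $p=\ell$, the case $r=2$ is classical [12, Ch. 1], and the remaining cases follow by interpolation.

Let $U=L^r(\Omega)$ (variational discretization) or $U=U_h$ (piecewise constant controls). The discrete problem is
$$\min_{u_h\in U}J_h(u_h)=\frac12\|y_h-y_0\|^2+\frac\alpha r\|u_h\|_r^r\quad\text{subject to }y_h=\mathcal G_hu_h\in K.\tag{2.3}$$
Its optimal state is unique for all $\alpha\ge0$. For $2\le r\le\infty$ and $0\le m<\infty$ we define
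$$Y(m):=K\cap\{\mathcal Gv:\|v\|_r\le m\},\qquad Y_h(m):=K\cap\{\mathcal G_hv:v\in U,\ \|v\|_r\le m\},$$
and we put $Y(\infty):=K$ and $Y_h(\infty):=K\cap\mathcal G_h(U)$.

**Smoothing of admissible states.** We begin with two flows that preserve $K$.

**Lemma 2.1.** *Let $\beta$ be the identity or $\operatorname{arsinh}$, and let $z$ solve $z_t=\beta(\Delta z)$ with $z=0$ on $\partial\Omega$ and $z(0)\in K$. Suppose that $z$ is smooth for $t>0$ and that $z,\nabla z,D^2z$ are continuous up to $t=0$. Put $k:=\beta'(\Delta z)$ and $\mathcal L:=\partial_t-k\Delta$. Then*
$$\mathcal L|\nabla z|^2=-2k|D^2z|^2\ \text{ in }\Omega,\qquad\partial_\nu|\nabla z|^2\le0\ \text{ on }\partial\Omega,\tag{2.4}$$
*so that $z(t)\in K$. Moreover, there is a function $q$ with $cq\le1+|D^2z|\le Cq$ and*
$$\mathcal Lq\le|\beta''(\Delta z)||\nabla\Delta z|^2+Ckq\ \text{ in }\Omega,\qquad\partial_\nu q\le C_0q\ \text{ on }\partial\Omega.\tag{2.5}$$

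*Proof.* Differentiation gives $\mathcal L\nabla z=0$ and $\mathcal LD^2z=\beta''\,\nabla\Delta z\otimes\nabla\Delta z$. The identity in (2.4) follows.

On $\partial\Omega$ we have $\Delta z=0$ and $\nabla z=z_\nu\nu$. Let $S$ be the tangential derivative of $\nu$, so that $H:=\operatorname{tr}S\ge0$. The tangential block of $D^2z$ is $z_\nu S$, and therefore
$$D^2z(\nu,\nu)=-Hz_\nu.\tag{2.6}$$
Thus $\partial_\nu|\nabla z|^2=-2Hz_\nu^2\le0$, and the maximum principle gives $|\nabla z|\le1$.

Extend $\nu$ and the symmetric matrix $B:=S-H\nu\otimes\nu$ smoothly to $\bar\Omega$, and set
$$W:=D^2z-(\nu\cdot\nabla z)B,\qquad q:=\sqrt{1+|W|^2}.$$
Since $q$ is a convex 1-Lipschitz function of $W$, we have $\mathcal Lq\le|\mathcal LW|$. This gives the first inequality in (2.5).

On $\partial\Omega$ we have $W=\xi\otimes\nu+\nu\otimes\xi$, where $\xi$ is the tangential gradient of $z_\nu$. Hence
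$$q\,\partial_\nu q=W:\partial_\nu W=2D^3z(\xi,\nu,\nu)+O(q^2).$$
Differentiating (2.6) in the direction $\xi$ shows that $D^3z(\xi,\nu,\nu)=O(q^2)$. ∎

**Lemma 2.2.** *Let $0\le m'<m\le\infty$ and $y\in Y(m)$. Then there is $y'\in Y(m')$ with*
$$\|y-y'\|_r\le C\Big(\frac1{1+m'}-\frac1{1+m}\Big).$$

*Proof.* Truncation and mollification show that $K\cap C_c^\infty(\Omega)$ is uniformly dense in $K$. Lemma 2.1 therefore gives $P_\sigma K\subset K$. Since $\Delta P_\sigma y=P_\sigma\operatorname{div}\nabla y$, (1.3) yields
$$\|\Delta P_\sigma y\|_\infty\le C\sigma^{-1/2},\qquad\|P_\sigma y-y\|_\infty\le C\sigma^{1/2}.$$
Take $w=P_\sigma y$ with $\sqrt\sigma=C/n$ if $n\ge1$, and $w=0$ if $n<1$. This shows that for every $y\in K$ and $n\ge0$ there is
$$w\in Y(n)\quad\text{with}\quad\|y-w\|_r\le C/(1+n).\tag{2.7}$$

If $m\le1$, choose $y'=(m'/m)y$ and use $\|y\|_r\le Cm$. If $m>1$ and $m'\le m/2$, use (2.7) with $n=m'$. In the remaining case take $w$ from (2.7) with $n=m/2$, and put $y'=(1-\theta)y+\theta w$ with $\theta=2(m-m')/m$. Then $y'\in Y(m')$ and $\|y-y'\|_r\le C(m-m')/m^2$. ∎

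The next lemma provides the margin in the gradient constraint.

**Lemma 2.3.** *Let $y\in K$ with $\Delta y\in C_c^\infty(\Omega)$. The problem $z_t=\operatorname{arsinh}(\Delta z)$, $z|_{\partial\Omega}=0$, $z(0)=y$ has a smooth solution, and for $0<t\le1$*
$$|\nabla z|^2+ct(1+|D^2z|)\le1+Ct,\tag{2.8}$$
$$\|\Delta z(t)\|_r\le\|\Delta y\|_r,\qquad\|z(t)-y\|_\infty\le Ct\log(2/t).\tag{2.9}$$

*Proof.* Consider $w_t=\operatorname{div}\big((1+w^2)^{-1/2}\nabla w\big)$ with $w|_{\partial\Omega}=0$ and $w(0)=\Delta y$. The maximum principle bounds $w$, so the problem is uniformly parabolic. All compatibility conditions hold, and there is a solution that is smooth on $\bar\Omega\times[0,1]$ [9, Ch. V, §6 and Ch. IV, §5]. Its $L^r$-norms do not increase, as one sees by testing with $|w|^{r-2}w$. We put $z:=-\mathcal Gw$.

Let $v:=z_t$ and $g:=\cosh v=\sqrt{1+(\Delta z)^2}=1/k$. Since $\mathcal Lv=0$,
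$$\mathcal Lg=-|\nabla v|^2=-k^2|\nabla\Delta z|^2.$$
On the other hand, $|\beta''(\Delta z)|=|\Delta z|/g^3\le k^2$. The third derivatives in (2.5) are thus absorbed when we add $g$ to $q$. Moreover $\nabla g=0$ on $\partial\Omega$, because $v$ vanishes there. Hence $N:=q+g$ is comparable to $1+|D^2z|$ and satisfies
$$\mathcal LN\le CkN\ \text{ in }\Omega,\qquad\partial_\nu N\le C_0N\ \text{ on }\partial\Omega.$$

Fix a smooth positive function $\omega$ on $\bar\Omega$ with $\partial_\nu\omega=-(C_0+1)\omega$, and consider
$$\Phi:=|\nabla z|^2+\gamma t\,\omega N-Mt.$$
Suppose that $\Phi$ attains its maximum over $\bar\Omega\times[0,1]$ at a positive time. Since $\partial_\nu\Phi<0$, the point is interior. There we have $\mathcal L\Phi\ge0$ and $\gamma t|\nabla(\omega N)|=|\nabla|\nabla z|^2|\le2|D^2z|$. Using $g\mathcal L(\omega N)\le CN+C|\nabla(\omega N)|$ and $1\le g\le N$, we find
$$0\le g\mathcal L\Phi\le-2|D^2z|^2+C\gamma(1+|D^2z|)^2+C|D^2z|-M.$$
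The right hand side is negative if $\gamma$ is small and $M$ is large. Hence $\Phi\le1$, which is (2.8).

In particular $|\Delta z|\le C/t$, so $|z_t|\le C\log(2/t)$. Integration in time completes the proof. ∎

Finite element errors are not local, so we need a margin that varies slowly in space.

**Lemma 2.4.** *Let $y\in Y(m)$ with $\mu:=1+m<\infty$, and let $0<t\le1$ and $h\le\rho\le\frac12$. Then there are $z\in Y(m)\cap C^\infty(\bar\Omega)$ with $\Delta z=0$ on $\partial\Omega$ and a continuous function $\kappa\ge c$ such that*
$$|D^2z|+\rho|\nabla\Delta z|\le C\kappa,\qquad\kappa(x)\le C\kappa(x')\ \text{ if }|x-x'|\le2\rho,\tag{2.10}$$
$$|\nabla z|\le1-ct\kappa+Ct,\tag{2.11}$$
$$\|\kappa\|_r\le C\ell\mu,\qquad\|z-y\|_r\le C\big(t\log(2/t)+\rho^2\mu\big).\tag{2.12}$$

*Proof.* We may assume $\Delta y\in C_c^\infty(\Omega)$. To see this, replace $y$ by $P_\sigma y$ with small $\sigma$, and multiply its Laplacian by cut-off functions increasing to one. The corresponding states converge in $C^1(\bar\Omega)$, so a factor slightly below one restores the gradient bound. None of these steps increases the control norm.

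Let $z_1$ be the function from Lemma 2.3 at time $t$. Put $f:=1+|D^2z_1|$, extended by zero, and $\zeta(\sigma):=P_\sigma z_1$. Since $z_1=\Delta z_1=0$ on $\partial\Omega$, Lemma 2.1 applies to $\zeta$ with $\beta=\mathrm{id}$. We compare $1-|\nabla\zeta|^2$ with the Neumann heat flow and $q$ with the Robin heat flow, and we use $\Delta\zeta=P_\sigma\Delta z_1$. By Theorem 1.1 and (2.8), for $0<\sigma\le1$,
$$1-|\nabla\zeta|^2\ge ct\,\Gamma_{c\sigma}*f-Ct,\qquad|D^2\zeta|+\sqrt\sigma|\nabla\Delta\zeta|\le C\,\Gamma_{C\sigma}*f.\tag{2.13}$$

The two Gaussians have different widths, which we remedy by averaging. Let $\pi$ be the probability measure on $[\rho^2,1]$ proportional to $\sigma^{-3}d\sigma$. For each fixed $\lambda>0$ and $|x|\le\operatorname{diam}\Omega$, the integral $\int\Gamma_{\lambda\sigma}(x)\,d\pi(\sigma)$ is bounded above and below by multiples of
$$k_\rho(x):=\rho^4(\rho+|x|)^{-d-4}.$$
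Set $z:=\int\zeta(\sigma)\,d\pi(\sigma)\in Y(m)$ and $\kappa:=k_\rho*f$. Then $\kappa\ge c$, and (2.10), (2.11) follow from (2.13), Jensen's inequality and the form of $k_\rho$.

The bound for $z-y$ follows from (2.9), $\|\zeta(\sigma)-z_1\|_r\le\sigma m$ and $\int\sigma\,d\pi\le C\rho^2$. Finally, let $p:=\min(r,\ell)$. Young's inequality and (1.1) give
$$\|\kappa\|_r\le C\rho^{-d/\ell}\|f\|_p\le C\ell\mu,$$
because $\rho^{-d/\ell}\le e^d$. ∎

**Piecewise constant controls.** We now realize $z$ by a discrete state whose error is governed by the local value of $\kappa$. For $0<\epsilon\le1$ let
$$b(w,\phi):=a(w,\phi)+\epsilon^{-2}(w,\phi),\qquad|\!|\!|\phi|\!|\!|:=\epsilon^{-1}\|\nabla\phi\|_1+\epsilon^{-2}\|\phi\|_1.$$

**Lemma 2.5.** *Let $\ell(h/\epsilon)^{2/3}$ be sufficiently small. If $w\in H_0^1(\Omega)\cap C^0(\bar\Omega)$ satisfies $|b(w,\phi_h)|\le\Lambda|\!|\!|\phi_h|\!|\!|$ for all $\phi_h\in X_{h0}$, then*
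$$\|w\|_\infty\le C\Lambda+C\ell\|w-I_hw\|_\infty.$$

*Proof.* By the Hahn–Banach theorem, $b(w,\phi_h)=(F,\nabla\phi_h)+(g,\phi_h)$ with $\|F\|_\infty\le\Lambda/\epsilon$ and $\|g\|_\infty\le\Lambda/\epsilon^2$. Let $v\in H_0^1(\Omega)$ solve $-\Delta v=-\operatorname{div}F+g-\epsilon^{-2}w$. Then $v\in C^{0,2/3}(\bar\Omega)$, $R_hv=R_hw$, and
$$v-\epsilon^2\Delta v=-\epsilon^2\operatorname{div}F+\epsilon^2g+(v-w).$$
We use the representation $(1-\epsilon^2\Delta)^{-1}=\epsilon^{-2}\int_0^\infty e^{-\sigma/\epsilon^2}P_\sigma\,d\sigma$, the bounds (1.3), and the inequality $[\varphi]_{2/3}\le2\|\varphi\|_\infty^{1/3}\|\nabla\varphi\|_\infty^{2/3}$ for the Hölder seminorm. They give
$$\|v\|_\infty+\epsilon^{2/3}[v]_{2/3}\le C(\Lambda+\|v-w\|_\infty).$$
Since $v-w=(v-R_hv)-(w-R_hw)$, (2.1) yields
$$\|v-w\|_\infty\le C\ell h^{2/3}[v]_{2/3}+C\ell\|w-I_hw\|_\infty.$$
The Hölder term can be absorbed, and the assertion follows. ∎

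**Lemma 2.6.** *Let $z,\kappa$ be as in Lemma 2.4 with $\rho\ge h\ell^2$, and put $\hat u:=-\Delta z$. Then there is $v_h\in U_h$ such that $z_h:=\mathcal G_hv_h$ satisfies*
$$|z-z_h|+\rho^2|v_h-Q_h\hat u|\le C\ell h^2\kappa\ \text{ in }\Omega,\qquad|\nabla(z-z_h)|\le C\ell h\kappa\ \text{ in }\Omega_h.$$

*Proof.* Let $\epsilon:=\rho/M$ with $M\ge1$ to be fixed. We define $z_h$ and $v_h$ by
$$z_h=\mathcal G_hv_h,\qquad v_h=Q_h\big(\hat u+\epsilon^{-2}(z-z_h)\big).$$
This system is uniquely solvable, because the form $a(\cdot,\cdot)+\epsilon^{-2}(Q_h\cdot,\cdot)$ is coercive on $X_{h0}$. The error $e:=z-z_h$ satisfies
$$b(e,\phi_h)=(\hat u-Q_h\hat u+\epsilon^{-2}e,\ \phi_h-Q_h\phi_h)\qquad\forall\phi_h\in X_{h0}.\tag{2.14}$$

Let $E:=\max_{\bar\Omega}|e|/\kappa$ be attained at $x_0$, and put $\kappa_0:=\kappa(x_0)$ and $G:=(E+h^2)\kappa_0$. On the elements meeting $B_\rho(x_0)$, (2.10) and an inverse estimate give
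$$|e-I_he|\le Ch^2\kappa_0,\qquad|e|+h|\nabla e|\le CG,\qquad|\hat u-Q_h\hat u|\le Ch\kappa_0/\rho.$$
In $\Omega\setminus\Omega_h$ we have $|e|=|z|\le Ch^2$.

Choose $\chi\in C_c^\infty(B_\rho(x_0))$ with $\chi(x_0)=1$ and $|D^i\chi|\le C\rho^{-i}$ for $i\le2$. With $\tilde\phi_h:=I_h(\chi\phi_h)$, integration by parts yields
$$b(\chi e,\phi_h)=\int_\Omega e\,(2\nabla\chi\cdot\nabla\phi_h+\phi_h\Delta\chi)+b(e,\chi\phi_h-\tilde\phi_h)+b(e,\tilde\phi_h).$$
Since $\phi_h$ is piecewise linear,
$$\|\chi\phi_h-\tilde\phi_h\|_1+h\|\nabla(\chi\phi_h-\tilde\phi_h)\|_1\le Ch^2\big(\rho^{-1}\|\nabla\phi_h\|_1+\rho^{-2}\|\phi_h\|_1\big).$$
The first two terms are therefore bounded by $CG(\epsilon/\rho)|\!|\!|\phi_h|\!|\!|$. By (2.14) and $\|\tilde\phi_h-Q_h\tilde\phi_h\|_1\le Ch\epsilon|\!|\!|\phi_h|\!|\!|$, the third is bounded by $CG(\epsilon/\rho+h/\epsilon)|\!|\!|\phi_h|\!|\!|$. Furthermore,
$$\|\chi e-I_h(\chi e)\|_\infty\le Ch^2\kappa_0+CGh/\rho.$$

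As $h/\epsilon\le M\ell^{-2}$, Lemma 2.5 applies to $\chi e$ for small $h$ and gives
$$E\le C(M^{-1}+M\ell^{-1})(E+h^2)+C\ell h^2.$$
We first fix $M$ large and then $h_0$ small, and obtain $E\le C\ell h^2$. The remaining bounds follow from an inverse estimate and $v_h-Q_h\hat u=\epsilon^{-2}Q_he$. ∎

**Error estimates.** We can now compare the two sets of admissible states.

**Theorem 2.7.** *Let $2\le r\le\infty$, $0\le m\le\infty$, and $U=L^r(\Omega)$ or $U=U_h$. Then for $h\le h_0$*
$$\sup_{y\in Y(m)}\inf_{y_h\in Y_h(m)}\|y-y_h\|_r+\sup_{y_h\in Y_h(m)}\inf_{y\in Y(m)}\|y-y_h\|_r\le Ch|\log h|^2,$$
*where $C$ and $h_0$ are independent of $r$ and $m$.*

*Proof.* Let $y\in Y(m)$. If $\frac1{1+m}+h\ell^2\ge1$, Lemma 2.2 gives $\|y\|_r\le Ch\ell^2$, and we take the control zero. Otherwise we define $\mu=1+m'$ by
$$\frac1\mu=\frac1{1+m}+h\ell^2.$$
Then $1\le\mu\le(h\ell^2)^{-1}$ and $m-m'\ge h\ell^2\mu^2$. By Lemma 2.2 there is $y'\in Y(m')$ with $\|y-y'\|_r\le Ch\ell^2$. We apply Lemmas 2.4 and 2.6 to $y'$ with
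$$t=C_1h\ell,\qquad\rho^2=h\ell^2/\mu,$$
noting that $h\ell^2\le\rho\le\frac12$. If $C_1$ is large enough, (2.11) gives
$$|\nabla z_h|\le1-ct\kappa+Ct+C\ell h\kappa\le1+C_2t\quad\text{in }\Omega_h.$$
Hence $\hat u_h:=v_h/(1+C_2t)\in U_h$ satisfies $\mathcal G_h\hat u_h\in K$. Since $Q_h$ is contractive on $L^r$, (2.12) yields for small $h$
$$\|\hat u_h\|_r\le m'+C\ell^2h^2\rho^{-2}\mu=m'+Ch\mu^2\le m.$$
Moreover,
$$\|y-\mathcal G_h\hat u_h\|_r\le C\big(h\ell^2+t\log(2/t)+\rho^2\mu+\ell^2h^2\mu\big)\le Ch\ell^2.$$
This bounds the first supremum.

For later use we record that $\hat u=-\Delta z$ is admissible for (1.2), with $\|\hat u\|_r\le m$ and $\|y-\mathcal G\hat u\|_r\le Ch\ell^2$. By (2.10) and $\hat u|_{\partial\Omega}=0$ we have $|\hat u-Q_h\hat u|\le Ch\kappa/\rho$ in all of $\Omega$. Therefore
$$\|\hat u-\hat u_h\|_r\le C\big(t\mu+h\mu^2+h\ell\mu/\rho\big)\le C\mu(h\mu)^{1/2}.\tag{2.15}$$
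In the case of the zero control we put $\hat u=\hat u_h=0$ and $\mu=1$.

Conversely, let $y_h=\mathcal G_hv\in Y_h(m)$, and now put $\mu:=1+m$. The case $m=\infty$ is trivial. If $\mu\ge(h\ell^2)^{-1}$, we apply (2.7) to $y_h\in K$. Otherwise let $\sigma:=h\ell^2/\mu$ and $\tilde y:=P_\sigma y_h\in K$. Then
$$-\Delta\tilde y=P_\sigma v+\Delta P_\sigma(\mathcal Gv-y_h).$$
From (1.3) and (2.2) we obtain
$$\|\Delta\tilde y\|_r\le m+Ch\mu^2,\qquad\|\tilde y-y_h\|_r\le C(\sigma+h^2\ell^2)m\le Ch\ell^2.$$
By Lemma 2.2 there is an element of $Y(m)$ within $Ch$ of $\tilde y$. ∎

**Theorem 2.8.** *Let $\alpha\ge0$ and $2\le r<\infty$. Let $j,j_h$ be the optimal values and $y,y_h$ the optimal states of (1.2) and (2.3), with either choice of $U$. Then for $h\le h_0$*
$$|j-j_h|\le Ch|\log h|^2,\qquad\|y-y_h\|\le Ch^{1/2}|\log h|,$$
*where $C$ may also depend on a bound for $\|y_0\|$, but not on $\alpha$ or $r$. If $0<\alpha\le1$, the optimal controls satisfy*
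$$\alpha\|u-u_h\|_r^r\le C_rh|\log h|^2$$
*with $C_r$ independent of $\alpha$.*

*Proof.* The tracking term is Lipschitz continuous on $K$ with respect to $\|\cdot\|\le C\|\cdot\|_r$. Theorem 2.7 with $m=\|u\|_r$ gives $j_h\le j+Ch\ell^2$. With $m=\|u_h\|_r$ it gives an admissible state $\tilde y$ with $\|\tilde y-y_h\|\le Ch\ell^2$ whose cost is at most $j_h+Ch\ell^2$. For $\alpha=0$ we use $m=\infty$ in both steps. This proves the first estimate.

Uniform convexity and optimality imply, for every admissible $v$,
$$J(v)-j\ge\tfrac12\|\mathcal Gv-y\|^2+c_r\alpha\|v-u\|_r^r.\tag{2.16}$$
The same holds for the discrete problem, and for $\alpha=0$ with any element of $K$ in place of $\mathcal Gv$. Hence $\|\tilde y-y\|^2\le Ch\ell^2$, and the second estimate follows.

Now let $0<\alpha\le1$ and $m=\|u\|_r$, and take $\hat u,\hat u_h$ from (2.15). Their costs exceed $j$ and $j_h$, respectively, by at most $Ch\ell^2$. Thus (2.16) gives
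$$\alpha\|u-\hat u\|_r^r+\alpha\|u_h-\hat u_h\|_r^r\le C_rh\ell^2.$$
Comparing $y$ with the state from (2.7) for $n=m/2$, we find $\frac\alpha r(1-2^{-r})m^r\le C/(1+m)$. Therefore $\alpha(1+m)^{r+1}\le C_r$. In (2.15) we have $\mu\le1+m$ and $h\mu\le1$, so
$$\alpha\|\hat u-\hat u_h\|_r^r\le C_r\alpha\mu^{r+1}h\le C_rh.$$
The triangle inequality completes the proof. ∎

**Remark 2.9.** Let $\bar y$ be the optimal state for $\alpha=0$, and let $0<\alpha\le1$. By (2.7) with $n=\alpha^{-1/(r+1)}$, the value $j$ exceeds the unregularized value by at most $C\alpha^{1/(r+1)}$. Hence
$$\|\bar y-y_h\|^2\le C\big(h|\log h|^2+\alpha^{1/(r+1)}\big),$$
and $\alpha$ and $h$ may tend to zero independently. If the control cost is replaced by a constraint $|u|\le M$, Theorem 2.7 with $r=\infty$ gives the first two estimates of Theorem 2.8 uniformly in $M$.

## 3 An example showing that the powers of $h$ are sharp

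The following construction works on every mesh family of Section 2 and for both choices of $U$.

Each element $T$ contains a ball $B_{ch}(x_T)$. Fix $0\ne\psi_0\in C_c^\infty(B_1(0))$ with $|\nabla\psi_0|\le1$, and put
$$\psi(x):=\sum_{T\in\mathcal T_h}ch\,\psi_0\Big(\frac{x-x_T}{ch}\Big).$$
Then $\psi\in K$, $|\psi|\le Ch$, $|\Delta\psi|\le C/h$ and $\|\nabla\psi\|^2\ge c_0>0$. Moreover, $a(\psi,\phi_h)=0$ for all $\phi_h\in X_{h0}$.

**Admissible states.** For every $\phi_h\in X_{h0}$,
$$c_0\le a(\psi-\phi_h,\psi)\le\|\psi-\phi_h\|\,\|\Delta\psi\|.$$
The distance in Theorem 2.7 is therefore at least $ch$ whenever $m\ge C/h$.

**Optimal values.** Let $\alpha=0$ and $\lambda:=\eta\sqrt h$ with a small fixed $\eta>0$, and set
$$s(x):=\min\{\operatorname{dist}(x_1,\lambda\mathbb Z),\operatorname{dist}(x,\partial\Omega)\}\in K.$$
By Theorem 2.7 there is $s_h\in Y_h(\infty)$ with $\|s-s_h\|\le Ch\ell^2$. We choose $y_0:=s_h-h\Delta\psi$, which is bounded in $L^\infty(\Omega)$ independently of $h$. For $v\in K$,
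$$\tfrac12\|v-y_0\|^2=\tfrac12\|v-s_h\|^2-h\,a(v-s_h,\psi)+\tfrac{h^2}2\|\Delta\psi\|^2.\tag{3.1}$$
The middle term vanishes for discrete $v$, so $y_h=s_h$. Inserting $v=\psi$ gives, for small $\eta$ and $h$,
$$j-j_h\le C\eta^2h+Ch^2\ell^4-c_0h\le-\tfrac12c_0h.$$

**Optimal states.** The last inequality and (3.1) imply $a(y-y_h,\psi)\ge c_0/2$. Hence $\|\nabla(y-y_h)\|\ge c_1>0$.

Fix $\vartheta>0$. Mollifying the gradient of $\operatorname{dist}(x_1,\lambda\mathbb Z)$ gives, for small $h$, a smooth field $\xi$ with $\|\xi-\nabla s\|_1\le\vartheta$ and $|\operatorname{div}\xi|\le C_\vartheta/\lambda$. Since $|\nabla s|=1$ almost everywhere, every $v\in K$ satisfies
$$\tfrac12\|\nabla(v-s)\|^2\le\int_\Omega\nabla s\cdot\nabla(s-v)\le2\vartheta+C_\vartheta\lambda^{-1}\|v-s\|.$$
We apply this to $v=y$ and $v=y_h$ and obtain
$$c_1^2\le16\vartheta+C_\vartheta\lambda^{-1}\big(\|y-y_h\|+h\ell^2\big).$$
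The choice $\vartheta=c_1^2/32$ gives $\|y-y_h\|\ge c\sqrt h$ for small $h$.

Thus the powers of $h$ in Theorem 2.7 and in the first two estimates of Theorem 2.8 cannot be raised. The desired state in this example depends on $h$, so faster convergence for a particular $y_0$ is not excluded. We do not determine the optimal powers of the logarithm, and our proofs do not cover general nonconvex domains or variable coefficients.

## References

[1] Antil, H., Bartels, S., Kaltenbach, A., Khandelwal, R.: *Variational problems with gradient constraints: A priori and a posteriori error identities.* arXiv:2410.18780 (2024).

[2] Bartels, S., Schön, P.: *Adaptive approximation of the Monge–Kantorovich problem via primal-dual gap estimates.* ESAIM Math. Model. Numer. Anal. **51**, 2237–2261 (2017).

[3] Brezis, H., Stampacchia, G.: *Sur la régularité de la solution d'inéquations elliptiques.* Bull. Soc. Math. France **96**, 153–180 (1968).

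[4] Choulli, M., Kayser, L.: *Gaussian lower bound for the Neumann Green function of a general parabolic operator.* Positivity **19**, 625–646 (2015).

[5] Deckelnick, K., Günther, A., Hinze, M.: *Finite element approximation of elliptic control problems with constraints on the gradient.* Numer. Math. **111**, 335–350 (2009).

[6] Deckelnick, K., Hinze, M.: *A-priori error bounds for finite element approximation of elliptic optimal control problems with gradient constraints.* Hamburger Beiträge zur Angewandten Mathematik 2013-10, revised version (2014).

[7] Garroni, M. G., Menaldi, J.-L.: *Green functions for second order parabolic integro-differential problems.* Longman (1992).

[8] Günther, A., Hinze, M.: *Elliptic control problems with gradient constraints – variational discrete versus piecewise constant controls.* Preprint SPP1253-08-07 (2009).

[9] Ladyženskaja, O. A., Solonnikov, V. A., Ural'ceva, N. N.: *Linear and quasilinear equations of parabolic type.* Amer. Math. Soc. (1968).

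[10] Ortner, C., Wollner, W.: *A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state.* Numer. Math. **118**, 587–600 (2011).

[11] Schatz, A. H., Wahlbin, L. B.: *On the quasi-optimality in $L_\infty$ of the $\mathring H^1$-projection into finite element spaces.* Math. Comp. **38**, 1–22 (1982).

[12] Thomée, V.: *Galerkin finite element methods for parabolic problems.* 2nd ed., Springer (2006).
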